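# TRUTHFUL PROCUREMENT FROM FORWARD-LOOKING MULTI-TIER PROVIDERS: CUBE-ROOT REGRET AT THE OPTIMAL RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that buys language-model services under a hard per-round budget must learn the quality of each service tier from providers whose tier costs are private. The existing mechanism for this problem has $\widetilde O(\sqrt T)$ approximate regret only under an assumed approximation oracle, and its truthfulness guarantee covers only the current round. We remove both restrictions and determine the minimax regret. Our mechanism, LADDER, is exactly truthful over the whole horizon, is individually rational, and never exceeds a round's budget. It competes with a $1-1/e$ fraction of the optimum, the best possible fraction in large markets. Consider $n$ providers with request-dependent costs, budgets proportional to $n$, $d$-dimensional contexts, and a constant number $L\ge2$ of tiers whose qualities differ by at least $\Delta\ge0$. Up to an absolute constant per round, the minimax regret is
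$$\widetilde\Theta\Big(n\min\big\{d^{2/3}T^{1/3}/\Delta,\ d^{1/3}T^{2/3}\big\}\Big).$$
The cube-root rate rests on a decomposition of the optimal menu into truthful menus, most of which need only a rough estimate of quality. The lower bound holds for all randomized mechanisms, including those with performance-based payments.

## 1 INTRODUCTION

Providers of large language models (LLMs) sell service in tiers of increasing capability. Anonymous (2027) model a platform that repeatedly buys such tiers under a per-round budget, knowing neither the providers' cost vectors nor the request-dependent qualities. Their mechanism, TRIP-MC, passes optimistic quality estimates to a truthful offline auction.

That work leaves two gaps. Its regret bound assumes that the auction is approximately optimal in every round, which is certified only under conditions on the realized payments. Its incentive guarantee also excludes a provider who bids in order to change what the platform learns. What can be guaranteed without an oracle assumption, against providers who plan ahead?

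The natural guess is regret $T^{2/3}$. To keep its data free of manipulation, the platform buys trial services regardless of the bids. Accuracy $\zeta$ then costs $\zeta^{-2}$ trials per provider and loses $\zeta$ per round. We show that both estimates can be improved when the tiers are separated in quality. First, the optimal auction already randomizes its prices, so an unbiased error $\zeta$ loses only $\zeta^2$. Second, the menu for accuracy $\zeta$ can be reproduced on average from only $\zeta^{-1}$ expected trials, by testing most providers briefly and a few thoroughly. Balancing $\zeta^{-1}$ against $T\zeta^2$ gives $T^{1/3}$.

The difficulty is that each provider sees how thoroughly it was tested. Every component of the average must therefore be a truthful multi-parameter mechanism on its own. Our contributions are the following.

(1) We adapt the large-market auction of Anari et al. (2014) to arbitrary lottery menus over tiers. With known qualities, it obtains $(1-1/e)\mathrm{OPT}-3$ on every instance (Theorem 1).

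(2) We prove a refinement lemma. The optimal menu for a fine estimate is a mixture of the optimal menu for a suitably shrunk coarse estimate and another truthful menu, which has small weight (Lemma 1).

(3) We design LADDER, which is truthful for forward-looking providers and attains the regret stated in the abstract for arbitrary sequences of contexts and costs (Theorem 2).

(4) We prove a lower bound that matches in the horizon, market size, dimension, tier gap and budget tightness (Theorem 3). The optimal exponent is $1/3$ for separated tiers and $2/3$ for tiers that are only weakly ordered.

**Related Work** *Budget feasibility.* Singer (2010) introduced budget-feasible mechanisms. Anari et al. (2014) proved that $1-1/e$ is the optimal large-market ratio for scalar costs. Neogi et al. (2025) obtained constant factors for multidimensional costs against a benchmark that discounts the largest seller. These works assume known values.

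*Online learning with strategic agents.* For contextual procurement with scalar costs and no budget, Chen et al. (2026) obtain $\widetilde O(T^{2/3})$ welfare regret with exact truthfulness and $\widetilde O(\sqrt T)$ with approximate truthfulness. For vector costs and per-round budgets, the only guarantee we know is that of Anonymous (2027). Appendix A discusses further work and the origins of our tools.

## 2 PROBLEM FORMULATION

There are $T$ rounds and $n$ providers, each with tiers $1,\dots,L$. Tier $0$ means that the provider is not hired, and has zero cost and quality. A lottery over tiers is a point of $\mathcal X=\{x\in\mathbb R_+^L:\|x\|_1\le1\}$.

**Private costs and bids.** In round $t$, provider $i$ has a private cost vector $c_{t,i}\in[0,\hat c]^L$ and bids $b_{t,i}\in[0,\hat c]^L$. Costs may change with the request. This covers both the fixed costs in the model of Anonymous (2027) and the request-dependent costs in their experiments.

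**Contextual and unknown quality.** The platform observes features $z_{t,i,\ell}\in\mathbb R^d$ of norm at most one. Buying tier $\ell$ reveals a reward in $[0,1]$ with mean $\mu_{t,i,\ell}=\langle\vartheta_i,z_{t,i,\ell}\rangle$. The vectors $\vartheta_i$ are unknown and have norm at most $S$, where $S\ge1$. A parameter shared by all providers is a special case. Rewards are independent across rounds and providers. Features, costs and budgets are arbitrary but fixed in advance. For a known $\Delta\ge0$,
$$\mu_{t,i,\ell}-\mu_{t,i,\ell-1}\ge\Delta\qquad(\ell=1,\dots,L).\tag{1}$$
The case $\Delta=0$ is the tier ordering assumed by Anonymous (2027).

**Allocation, payments, and budget.** In round $t$, the platform buys at most one tier per provider and has budget $B_t>\hat c$. We measure the tightness of the budget by a known integer $\kappa$ such that
$$\lceil n/\kappa\rceil\,\hat c<B_t\quad\text{for all }t.\tag{2}$$
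One can always take $\kappa=n$. If $B_t=\Omega(n\hat c)$, one can take $\kappa=O(1)$.

**Objective.** Let $\mathrm{ALG}_t$ be the total quality bought in round $t$. Let $\mathrm{OPT}_t$ be the largest total quality whose true cost is at most $B_t$. With $\gamma=1-1/e$, the regret under truthful bidding is
$$R(T)=\sum_{t=1}^T\big(\gamma\,\mathrm{OPT}_t-\mathbb E[\mathrm{ALG}_t]\big).$$

**Design goal.** A provider's utility is its payment minus its cost, summed over rounds. We require three properties.

- *Budget feasibility.* The payments in round $t$ surely total at most $B_t$.
- *Individual rationality.* A truthful provider surely has nonnegative utility in each round.
- *Horizon truthfulness.* For every instance, history, and sequence of bids of the other providers, truthful bidding in all remaining rounds maximizes a provider's expected utility among all adaptive strategies.

The last property makes truthful bidding an ex post equilibrium of the whole game.

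## 3 OFFLINE BENCHMARK MECHANISM

This section concerns one round, so we drop $t$.

**Menus.** Following Rochet (1987), we describe a menu of priced lotteries by the utility it gives to each cost vector. A *menu* is a convex, continuously differentiable function $u:\mathbb R^L\to\mathbb R_+$ such that

- $x_u(c):=-\nabla u(c)$ lies in $\mathcal X$ for all $c$;
- $u(4,\dots,4)=0$, and $x_{u,\ell}(c)=0$ whenever $c_\ell\ge4$.

Type $c$ takes the lottery $x_u(c)$ at expected price $p_u(c)=u(c)+\langle c,x_u(c)\rangle$. Nonnegativity and the tangent inequality between $c$ and $(4,\dots,4)$ give
$$\langle c,x_u(c)\rangle\le p_u(c)\le4\|x_u(c)\|_1.\tag{3}$$
The *null menu* $u\equiv0$ buys nothing.

Call $q$ *admissible* if $0=q_0<q_1<\dots<q_L\le2$, and define
$$u_q(c)=\int_0^{e-1}\max_{0\le\ell\le L}\,(sq_\ell-c_\ell)\,\frac{ds}{e-s}.\tag{4}$$
This corresponds to posting prices $sq$, where $s$ has density $1/(e-s)$ on $[0,e-1]$. The maximizer in (4) is unique for almost every $s$, and $sq_L<4$, so $u_q$ is a menu. We write $x_q$ for its lottery.

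For true qualities $\mu$, define the *defect* of a menu by
$$D(u;\mu,c)=g(\mu,c)-e\langle\mu,x_u(c)\rangle+p_u(c),\qquad g(\mu,c)=\max_{0\le\ell\le L}\big((e-1)\mu_\ell-c_\ell\big).\tag{5}$$
The defect is affine in $u$. It lies in $[-3,6]$ when $\mu\in[0,1]^L$ and $c\ge0$.

**The main mechanism (CLEAR).** Menus are stated in units of quality. CLEAR converts them to money at an exchange rate set by the other providers' bids.

> **Algorithm 1: CLEAR**
>
> **Require:** menus $u_1,\dots,u_n$, bids $b_1,\dots,b_n$, budget $B>0$.
> 1. For each $i$, let $\tau_i>0$ solve $\tau B=8+\sum_{h\ne i}p_{u_h}(\tau b_h)$.
> 2. Set $x_i=x_{u_i}(\tau_ib_i)$.
> 3. Price each tier $\ell$ in the support of $x_i$ at $b_{i,\ell}+\alpha_i(4/\tau_i-b_{i,\ell})$. Choose $\alpha_i\in[0,1]$ so that the expected payment is $p_{u_i}(\tau_ib_i)/\tau_i$, which is possible by (3).
> 4. Draw tiers with marginals $x_i$ by the dependent rounding of Appendix B.1, and pay their prices.

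### 3.1 Theoretical Analysis

All proofs are in Appendix B. Let $\mathrm{LP}(B)\ge\mathrm{OPT}$ be the maximum of $\sum_i\langle\mu_i,y_i\rangle$ over $y_i\in\mathcal X$ with $\sum_i\langle c_i,y_i\rangle\le B$.

**Theorem 1.** *For any menus that do not depend on the bids, CLEAR is truthful in expectation, individually rational and budget feasible. Under truthful bids,*
$$\mathbb E[\mathrm{ALG}]\ge\gamma\,\mathrm{LP}(B)-\frac8e-\frac1e\sum_iD(u_i;\mu_i,\tau_ic_i).$$
*Moreover, $D(u_q;q,c)=0$ for all admissible $q$ and all $c\ge0$.*

With known qualities, this gives $\gamma\,\mathrm{OPT}-3$. Ties between tiers are removed by an arbitrarily small perturbation, using Lemma 2(a) below.

For admissible $q,q'$ and $\eta>0$, write $q\preceq_\eta q'$ if the ratios $r_\ell=(q'_\ell-q'_{\ell-1})/(q_\ell-q_{\ell-1})$ satisfy
$$1+\eta\ge r_1\ge r_2\ge\dots\ge r_L\ge1.$$

**Lemma 1 (Refinement).** *If $q\preceq_\eta q'$, then $w=\big((1+e\eta)u_{q'}-u_q\big)/(e\eta)$ is a menu.*

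Thus $u_{q'}$ is a mixture of $u_q$ and $w$, with weight $O(\eta)$ on $w$. The main assertion is that this difference of convex functions is convex. The Hessian of $u_q$ is the Laplacian of a path of resistors on the tiers. For the optimal price density $1/(e-s)$, the resistances add exactly when an edge is subdivided, and this is what makes the lemma true.

**Lemma 2 (Sensitivity).** *Let $q$ be admissible, $\mu\in[0,1]^L$ and $c\ge0$.*

*(a) $D(u_q;\mu,c)\le5\|q-\mu\|_\infty$. If $q\ge\mu$, then also $D(u_q;\mu,c)\le e\langle q-\mu,x_q(c)\rangle$.*

*(b) Suppose that $\mu$ satisfies (1) with $\Delta>0$, and that $\|q-\mu\|_\infty\le\Delta\rho/4$ with $\rho\le1$. Then*
$$D(u_q;\mu,c)\le\langle q-\mu,\psi\rangle+3L\Delta\rho^2,$$
*where $\psi$ depends only on $(\mu,c)$ and $\|\psi\|_1\le5$.*

## 4 ONLINE LEARNING MECHANISM

Put
$$\varepsilon=(\kappa d/T)^{1/3},\qquad\Lambda=2\ln(2LST),\qquad\bar\varepsilon=\Lambda^{2/3}\varepsilon.$$
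We assume $\bar\varepsilon\le1$, since otherwise buying nothing satisfies Theorem 2.

### 4.1 LADDER Mechanism

**Levels and depths.** In the *separated case* $\Delta\ge L\bar\varepsilon$, set $J=\lfloor\log_2(\Delta/(L\bar\varepsilon))\rfloor$. For $j=0,\dots,J$, set
$$\rho_j=\frac{2^{-j}}{9L},\qquad\zeta_j=\frac{\Delta\rho_j}4,\qquad\eta_j=2^{1-j}.$$
In the *unseparated case* $\Delta<L\bar\varepsilon$, set $J=0$ and $\zeta_0=\bar\varepsilon$. Each provider is assigned, once and independently, a depth $K_i\in\{0,\dots,J\}$ with
$$\Pr[K_i\le j]=\Pi_j:=\prod_{k=j+1}^J(1+e\eta_k)^{-1}.\tag{6}$$

**Regression statistics.** For each provider $i$ and level $j\le K_i$, the platform keeps a separate ridge regression with regularizer $\lambda=(ST)^{-2}$. Let $V$ be its regularized Gram matrix, and let $\hat\mu^{(j)}\in\mathbb R^L$ be its prediction of the provider's current qualities. The level is *ready* in round $t$ if
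$$\|z_{t,i,\ell}\|_{V^{-1}}\le\omega_j:=\zeta_j/(2\sqrt\Lambda)\quad\text{for every tier }\ell.\tag{7}$$
A provider is *on trial* if some level $j\le K_i$ is not ready.

**Menus.** In the separated case, shrink the estimated increments, by more for lower tiers and coarser levels:
$$q^{(j)}_\ell-q^{(j)}_{\ell-1}=\big(\hat\mu^{(j)}_\ell-\hat\mu^{(j)}_{\ell-1}\big)\exp\big(-6(L+1-\ell)(\rho_j-\rho_J)\big).\tag{8}$$
The finest estimate is not shrunk, so $q^{(J)}=\hat\mu^{(J)}$. Define
$$w_0=u_{q^{(0)}},\qquad w_j=\frac{(1+e\eta_j)u_{q^{(j)}}-u_{q^{(j-1)}}}{e\eta_j}\quad(j\ge1).\tag{9}$$
Replace $w_j$ by the null menu if a vector in its definition is not admissible, or if $j\ge1$ and $q^{(j-1)}\preceq_{\eta_j}q^{(j)}$ fails. By Lemma 1, every $w_j$ is then a menu.

In the unseparated case, clip $\hat\mu^{(0)}$ to $[0,1]^L$ and take $w_0=u_q$, where $q_\ell=\max_{k\le\ell}\hat\mu^{(0)}_k+\bar\varepsilon\ell/L$.

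> **Algorithm 2: LADDER**
>
> Split the providers into $\kappa$ groups of size at most $\lceil n/\kappa\rceil$, and draw the depths. In each round $t$:
> 1. Determine which providers are on trial. Give them the null menu, and give every other provider $i$ its menu $w_{K_i}$.
> 2. Draw a group uniformly at random.
> 3. For each provider on trial in that group, take its lowest unready level and the lowest tier violating (7) at that level. Buy this tier at price $\hat c$, and add the observation to that level only.
> 4. Let $k_t$ be the number of these trial purchases. Run CLEAR with budget $B_t-k_t\hat c$, which is positive by (2). Discard the rewards observed in this step.

### 4.2 Theoretical Analysis

We read $1/\Delta$ as $\infty$ when $\Delta=0$. All constants below are absolute.

**Theorem 2.** *LADDER is horizon truthful, individually rational and budget feasible. On every instance,*
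$$R(T)\le C\,nT\min\{\bar\varepsilon,\ L\bar\varepsilon^2/\Delta\}+3T.$$
*The first term is $\widetilde O\big(n\min\{(\kappa d)^{1/3}T^{2/3},\ L(\kappa d)^{2/3}T^{1/3}/\Delta\}\big)$.*

The term $3T$ comes from Theorem 1. It is present even with known qualities and does not grow with $n$. If $\mathrm{OPT}_t\ge m$ in every round, it can be moved into the ratio: the first term alone bounds the $(\gamma-3/m)$-regret.

The lower bound holds for a wider class of mechanisms. Call a mechanism *weakly feasible* if, on every instance:

- when the others are truthful, no provider gains in expectation from any fixed sequence of misreports;
- under truthful bidding, each provider's expected total utility is nonnegative;
- under truthful bidding, the expected total payment is at most $\sum_tB_t$.

Payments may depend on realized rewards and may go to providers who are not hired.

**Theorem 3.** *Let $L,d\ge2$, $S\ge\sqrt d$, $0\le\Delta\le1/(4L)$, $n\ge\kappa\ge150$ and $T\ge512\kappa d$. There are $\hat c$ and a constant budget satisfying (2) such that every weakly feasible mechanism has an instance with*
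$$R(T)\ge C_1\,nT\min\{\varepsilon,\ \varepsilon^2/\Delta\}-C_2T,$$
*where $C_1,C_2>0$. If $\gamma$ is replaced by any larger constant, the worst-case regret is $\Omega(nT)$ for all large $n$.*

For fixed $L$, the two theorems match up to logarithmic factors and a constant per round. In the large-market limit, they determine the minimax regret per provider up to logarithmic factors. Theorem 3 uses truthfulness for costs that vary over time. It makes no claim about mechanisms that need to be truthful only for constant costs.

**The price of forward-looking providers.** Suppose that only current-round truthfulness is required. One can then give CLEAR the menus $u_q$, where $q$ is the optimistic estimate of TRIP-MC, kept per provider and perturbed to break ties. Lemma 2(a) and the standard bound on confidence widths (Abbasi-Yadkori et al., 2011) give regret $\widetilde O(nd\sqrt T)+3T$. For weakly ordered tiers, horizon truthfulness therefore raises the exponent from at most $1/2$ to exactly $2/3$.

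## 5 CONCLUSION

Multi-tier procurement can be learned at the optimal large-market ratio, with hard budgets and exact truthfulness over the whole horizon. The regret exponent is governed by the gap between tiers. It is $1/3$ for a constant gap and reaches $2/3$ when the gap falls to order $T^{-1/3}$. Our bounds do not identify the optimal ratio in small markets, where a constant loss per round matters, or the exact dependence on the number of tiers.

## A RELATED WORK (FULL VERSION)

**Budget feasibility.** The density in (4), the use of provider-specific rates that ignore the provider's own bid, and the optimality of $1-1/e$ are due to Anari et al. (2014). Theorem 1 adapts their argument, and the proof of Theorem 3 uses their hard cost distribution as a building block. Chan and Chen (2014), Neogi et al. (2025) and Anonymous (2027) show that one dominant multi-unit or multi-tier seller can preclude a constant ratio. Our rounding is a standard dependent rounding (Gandhi et al., 2006).

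**Online learning with strategic agents.** Bid-independent exploration and its $T^{2/3}$ regret go back to Devanur and Kakade (2009) and Babaioff et al. (2014). Biswas et al. (2015) study budgeted bandit procurement with scalar costs. Randomization gives $\sqrt T$ regret for scalar one-time bids (Babaioff et al., 2015), and Babaioff et al. (2013) identify obstacles for vector types. Patra et al. (2026) and Rontogiannis et al. (2026) study bandit auctions for LLM providers. The usual $\sqrt T$ and $T^{2/3}$ lower bounds concern regret against the exact optimum, so they do not conflict with Theorem 2. Under a payment budget, that benchmark is unattainable even with known qualities.

**Simulation from samples.** Choosing a random precision in order to reproduce an expensive quantity on average is the idea behind Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005) and randomized multilevel estimation (Rhee and Glynn, 2015). A cost of $1/\zeta$ in place of $1/\zeta^2$ also appears in Huber's (2016) linear factory. Dughmi et al. (2017) use factories to obtain truthfulness in expectation over the samples. Here one sample set must serve every later cost vector, and truthfulness must hold after the provider has seen it. Lemma 1 supplies these properties. Querying according to features alone, as in (7), follows Cesa-Bianchi et al. (2009).

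## B PROOFS

### B.1 Proof of Theorem 1

**Rates.** For a menu $u$ and $b\ge0$, the function $\phi(\tau)=u(\tau b)$ is convex and continuously differentiable. Hence $p_u(\tau b)=\phi(\tau)-\tau\phi'(\tau)$ is continuous and nonincreasing for $\tau\ge0$. By (3), it lies in $[0,4]$. So each $\tau_i$ exists and is unique.

Let $P(\tau)=\sum_hp_{u_h}(\tau b_h)$. Define $\tau^-$ and $\tau^+$ by
$$\tau^-B=4+P(\tau^-),\qquad\tau^+B=8+P(\tau^+).$$
The right side of the equation for $\tau_i$ lies between $4+P(\tau)$ and $8+P(\tau)$. Therefore $\tau^-\le\tau_i\le\tau^+$.

**Truthfulness.** The rate $\tau_i$ does not depend on $b_i$. By convexity, the expected utility of bidding $b_i$ with cost $c_i$ is
$$\tau_i^{-1}\big[u_i(\tau_ib_i)+\langle\nabla u_i(\tau_ib_i),\tau_ic_i-\tau_ib_i\rangle\big]\le\tau_i^{-1}u_i(\tau_ic_i).$$
Equality holds at $b_i=c_i$.

**Individual rationality.** A tier in the support of $x_i$ has $b_{i,\ell}<4/\tau_i$. Its price therefore lies in $[b_{i,\ell},4/\tau_i]$.

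**Budget feasibility.** The expected total payment is at most $P(\tau^-)/\tau^-=B-4/\tau^-$. The rounding works as follows. View each $x_i$ as a distribution on $\{0,\dots,L\}$, where tier $0$ has price zero. While two providers have nondegenerate distributions, choose two support points of each. Shifting mass within these pairs gives two degrees of freedom, so some nonzero direction preserves the expected total payment. Move forward or backward along it until a probability vanishes, choosing the sign at random so that the mean displacement is zero.

Each step preserves the marginals in expectation and shrinks a support. When at most one nondegenerate distribution remains, sample from it. The total payment exceeds its original mean by at most one price, which is at most $4/\tau^-$. It is thus at most $B$.

**Value.** Let $y$ attain $\mathrm{LP}(B)$, and write $D_i=D(u_i;\mu_i,\tau_ic_i)$. By (5),
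$$\begin{aligned}e\langle\mu_i,x_i\rangle&=g(\mu_i,\tau_ic_i)+p_{u_i}(\tau_ic_i)-D_i\\&\ge(e-1)\langle\mu_i,y_i\rangle-\tau^+\langle c_i,y_i\rangle+p_{u_i}(\tau^+c_i)-D_i.\end{aligned}$$
Sum over $i$, and use $\sum_i\langle c_i,y_i\rangle\le B$ and $P(\tau^+)=\tau^+B-8$.

**Zero defect.** Let $\varphi(s)=\max_\ell(sq_\ell-c_\ell)$, with maximizer $\ell(s)$. Then $\varphi'(s)=q_{\ell(s)}$ almost everywhere, and $\varphi(0)=0$ for $c\ge0$. Hence
$$e\langle q,x_q(c)\rangle-p_{u_q}(c)=\int_0^{e-1}(e-s)\,q_{\ell(s)}\frac{ds}{e-s}=\varphi(e-1)=g(q,c).\qquad\square$$

### B.2 Proof of Lemma 1

**The gradient.** Apart from ties, the maximizer in (4) is at least $\ell$ exactly when $s$ exceeds
$$a_\ell(q,c)=\min_{k\ge\ell}\ \max_{j<\ell}\ \frac{c_k-c_j}{q_k-q_j}.$$
Consequently
$$\sum_{k\ge\ell}x_{q,k}(c)=F(a_\ell(q,c)),\tag{10}$$
where $F(a)=\ln(e-a)$ on $[0,e-1]$, with $F=1$ to the left and $F=0$ to the right. In particular, $u_q$, $u_{q'}$ and $w$ have Lipschitz gradients. To prove that $w$ is convex, it suffices to show that its Hessian is positive semidefinite almost everywhere.

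**The Hessian.** Exclude the finitely many hyperplanes of vectors $c$ for which, under $q$ or $q'$, three of the points $(q_\ell,c_\ell)_{\ell=0}^L$ are collinear or a chord has slope $0$ or $e-1$. Near any remaining $c$, the edges $(j,k)$ of the lower convex envelope of these points are fixed. Summing over these edges,
$$\max_\ell(sq_\ell-c_\ell)=\sum_{(j,k)}\big(s(q_k-q_j)-(c_k-c_j)\big)_+ .$$
Call an edge *active* if its slope lies in $(0,e-1)$. Integrate over $s$ and differentiate twice in a direction $\xi$, with $\xi_0=0$. This gives
$$\xi^\top\nabla^2u_q(c)\,\xi=\sum_{(j,k)\text{ active}}\frac{(\xi_k-\xi_j)^2}{R_q(j,k)},\qquad R_q(j,k)=e(q_k-q_j)-(c_k-c_j).\tag{11}$$
On an active edge, $R_q(j,k)>q_k-q_j>0$.

**Active edges subdivide into active edges.** Let $(j,k)$ be active for $q$, with slope $a$. Its line supports all the points, so $c_\ell-c_j\ge a(q_\ell-q_j)$ for every $\ell$. Since the ratios are nonincreasing, $q'_\ell-q'_j\le r_{j+1}(q_\ell-q_j)$ for every $\ell$, on either side of $j$. As $a>0$,
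$$c_\ell-c_j\ge\frac a{r_{j+1}}(q'_\ell-q'_j)\quad\text{for every }\ell.$$
In the same way,
$$c_\ell-c_k\ge\frac a{r_k}(q'_\ell-q'_k)\quad\text{for every }\ell.$$
So $j$ and $k$ are vertices of the envelope for $q'$. The edges between them have slopes in $[a/r_{j+1},a/r_k]\subset(0,e-1)$, and are therefore active.

**Comparison.** Let these edges be $(j_0,j_1),\dots,(j_{m-1},j_m)$, with $j_0=j$ and $j_m=k$. Their resistances $R_{q'}$ are positive and sum to $R_{q'}(j,k)$. By Cauchy–Schwarz,
$$\sum_{h=1}^m\frac{(\xi_{j_h}-\xi_{j_{h-1}})^2}{R_{q'}(j_{h-1},j_h)}\ge\frac{(\xi_k-\xi_j)^2}{R_{q'}(j,k)}.$$
Also,
$$R_{q'}(j,k)\le R_q(j,k)+e\eta(q_k-q_j)\le(1+e\eta)R_q(j,k).$$
Distinct edges for $q$ use disjoint sets of edges for $q'$. Summing in (11) gives $(1+e\eta)\nabla^2u_{q'}\succeq\nabla^2u_q$. Hence $w$ is convex.

**The remaining conditions.** Since $q'\ge q$, we have $u_{q'}\ge u_q$, and so $w\ge u_{q'}\ge0$. The two vanishing conditions pass to linear combinations.

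Finally, $u_q$ and $u_{q'}$ stay within bounded distance of $M(c)=\max\{0,-c_1,\dots,-c_L\}$. So does $w$, because its coefficients sum to one. By convexity,
$$\langle\nabla w(c),\xi\rangle\le\lim_{t\to\infty}\frac{w(c+t\xi)-w(c)}t=M(\xi).$$
Coordinate vectors $\xi$ give $x_w\ge0$, and $\xi=-\mathbf 1$ gives $\|x_w\|_1\le1$. $\square$

### B.3 Proof of Lemma 2

Let $y\in\mathcal X$ be the indicator of a tier attaining $g(\mu,c)$, with $y=0$ for tier $0$. Then $g(q,c)\ge g(\mu,c)+(e-1)\langle q-\mu,y\rangle$. Subtracting $D(u_q;q,c)=0$ from $D(u_q;\mu,c)$ gives
$$D(u_q;\mu,c)\le\langle q-\mu,\ e\,x_q(c)-(e-1)y\rangle.$$
This proves (a), since $2e-1<5$.

For (b), take $\psi=e\,x_\mu(c)-(e-1)y$. It remains to bound $e\langle q-\mu,x_q(c)-x_\mu(c)\rangle$.

Each increment of $q$ differs from that of $\mu$ by at most $\Delta\rho/2$, so their ratio lies in $[e^{-\rho},e^\rho]$. Every chord slope therefore keeps its sign and changes by a factor in this interval. The same holds for the positive part of $a_\ell$. The function $F$ is $(e-1)$-Lipschitz in $\ln a$, because $a/(e-a)\le e-1$ on $(0,e-1]$. So each tail sum in (10) changes by at most $(e-1)\rho$. Summation by parts yields
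$$e\langle q-\mu,x_q(c)-x_\mu(c)\rangle\le e\cdot L\cdot\frac{\Delta\rho}2\cdot(e-1)\rho\le3L\Delta\rho^2.\qquad\square$$

### B.4 Proof of Theorem 2

**Incentives and feasibility.** The trial purchases, menus and auction budgets are functions of the features, budgets, depths, group draws and trial rewards. No bid affects any of them. Fix these quantities and the other providers' bid sequences. The bid of provider $i$ in round $t$ then affects only its outcome in that round's auction, where truthful bidding is optimal by Theorem 1. This proves horizon truthfulness, even for a provider who knows all the fixed quantities.

A trial purchase pays $\hat c$, which covers its cost and is deducted from the budget. Individual rationality and budget feasibility now follow from Theorem 1.

**Step 1: the number of trials.** Each observation added to level $j$ multiplies $\det V$ by more than $1+\omega_j^2\ge e^{\omega_j^2/2}$. Also, $\ln\det(V/\lambda)\le d\ln(1+T/\lambda)\le2d\Lambda$. So level $j$ receives at most $16d\Lambda^2/\zeta_j^2$ observations.

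Let $N$ be the largest expected number of trial purchases from one provider. In the unseparated case, $N\le16d\Lambda^2/\bar\varepsilon^2$. In the separated case, (6) gives $\Pr[K_i\ge j]\le4e\,2^{-j}$, so
$$N=O\Big(\sum_{j\le J}2^{-j}\,\frac{d\Lambda^2L^24^j}{\Delta^2}\Big)=O\Big(\frac{d\Lambda^2L}{\Delta\bar\varepsilon}\Big).$$
Put $\Gamma=\min\{\bar\varepsilon,L\bar\varepsilon^2/\Delta\}$. Since $\kappa d\Lambda^2=T\bar\varepsilon^3$, both cases give
$$\kappa N=O(T\Gamma).\tag{12}$$
A provider on trial is bought from with conditional probability $1/\kappa$. Its expected number of rounds on trial is thus at most $\kappa N$.

**Step 2: coupling the depths.** Condition on the group draws, and generate all potential rewards in advance. For provider $i$, consider a virtual run of its regressions with depth $J$. The lowest unready level is always served first. By induction on time, levels $0,\dots,K_i$ therefore evolve identically in the real and virtual runs. In the virtual run, the observed features and the readiness of each level are deterministic.

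Fix a round $t$, and write $\mu=\mu_{t,i}$. Let $\tilde\mu^{(j)}$ be the virtual prediction if level $j$ is ready, and let it be $\mu$ otherwise. Build menus $\tilde w_0,\dots,\tilde w_J$ from these vectors as in Section 4.1. They are independent of $K_i$. Whenever $i$ is not on trial, its real menu is $\tilde w_{K_i}$.

**Step 3: estimation error.** Consider a ready level with observed features $z_s$ and independent centered reward noises $\nu_s$. For $z=z_{t,i,\ell}$,
$$\tilde\mu^{(j)}_\ell-\mu_\ell=\sum_s(z^\top V^{-1}z_s)\,\nu_s-\lambda z^\top V^{-1}\vartheta_i.$$
The squared coefficients sum to at most $\|z\|_{V^{-1}}^2\le\omega_j^2$. The last term has magnitude at most $\omega_j\sqrt\lambda S=\omega_j/T$. By Hoeffding's inequality, the error exceeds $\zeta_j=2\omega_j\sqrt\Lambda$ in magnitude with probability at most $2e^{-2\Lambda}$.

Let $\mathcal E$ be the event that $\|\tilde\mu^{(j)}-\mu\|_\infty\le\zeta_j$ for all $j$. Since $J+1\le T$, a union bound gives $\Pr[\mathcal E^c]\le T^{-2}$. Each error has mean at most $1/T$ in magnitude and second moment at most one. By Cauchy–Schwarz,
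$$\big|\mathbb E[\mathbf 1_{\mathcal E}\,(\tilde\mu^{(J)}_\ell-\mu_\ell)]\big|\le2/T.\tag{13}$$

**Step 4: the expected defect.** We claim that for every fixed $c\ge0$,
$$\mathbb E\,D(\tilde w_{K_i};\mu,c)\le10\Gamma+16/T.\tag{14}$$
In the unseparated case, $\|q-\mu\|_\infty\le2\bar\varepsilon$ on $\mathcal E$. The claim follows from Lemma 2(a) and $D\le6$.

In the separated case, on $\mathcal E$, each increment of $\tilde\mu^{(j)}$ is within a factor $e^{\pm\rho_j}$ of the true increment. All the vectors $q^{(j)}$ are thus admissible. By (8) and $\rho_{j-1}=2\rho_j$, the ratios of the increments of $q^{(j)}$ to those of $q^{(j-1)}$ satisfy
$$\big|\ln r_\ell-6(L+1-\ell)\rho_j\big|\le3\rho_j.$$
Hence $r_1\ge\dots\ge r_L\ge1$ and $r_1\le e^{9L\rho_j}\le1+\eta_j$. So $q^{(j-1)}\preceq_{\eta_j}q^{(j)}$, and no menu is replaced by the null menu.

By (6) and (9), for $j\ge1$,
$$(\Pi_j-\Pi_{j-1})\,\tilde w_j=\Pi_j\,u_{q^{(j)}}-\Pi_{j-1}\,u_{q^{(j-1)}}.$$
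The sum telescopes, and on $\mathcal E$ we obtain
$$\sum_{j=0}^J\Pr[K_i=j]\,\tilde w_j=u_{\tilde\mu^{(J)}}.$$
The defect is affine in the menu. Lemma 2(b) and (13) therefore bound its expectation by $10/T+3L\Delta\rho_J^2+6/T^2$. Since $2^{-J}\le2L\bar\varepsilon/\Delta$, the middle term is at most $\Gamma$. This proves (14).

**Step 5: summation.** Let $\tilde\tau_i$ solve the equation for $\tau_i$, with the budget reduced only by trial purchases from providers other than $i$. It equals $\tau_i$ whenever $i$ is not on trial. Given the group draws, it depends only on the other providers' depths and rewards. So (14) applies with $c=\tilde\tau_ic_{t,i}$.

Defects lie in $[-3,6]$. The real defect of provider $i$ is therefore at most
$$D(\tilde w_{K_i};\mu,\tilde\tau_ic_{t,i})+9\cdot\mathbf 1\{i\text{ is on trial}\}.$$
Scaling an optimal allocation, and using (2) and $\mathrm{OPT}_t\le n$,
$$\mathrm{LP}(B_t-k_t\hat c)\ge(1-k_t\hat c/B_t)\,\mathrm{OPT}_t\ge\mathrm{OPT}_t-\kappa k_t.$$
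Sum the bound of Theorem 1 over all rounds to get
$$R(T)\le3T+n\kappa N+\tfrac9e\,n\kappa N+\tfrac ne(10T\Gamma+16).$$
The theorem follows from (12) and $T\Gamma\ge T\bar\varepsilon^2\ge1$. $\square$

### B.5 Proof of Theorem 3

We bound the expected regret under a distribution over instances. Put
$$\delta=\max\{\Delta,\varepsilon\}\le\tfrac18,\qquad b_0=(e-1)\delta,\qquad\hat c=\kappa/25\ge6,\qquad\beta=10^{-4}.$$

**Qualities.** Split time into $d-1$ consecutive blocks, each of length at most $3T/d$. In each block, a provider has a hidden bit $\sigma$ and Bernoulli rewards with means
$$\mu_1=\tfrac14,\qquad\mu_2=\tfrac14+\delta+\varepsilon\sigma,\qquad\mu_\ell=1-(L-\ell)\Delta\quad(\ell\ge3).$$
These satisfy (1). To realize them in the linear model, let $\vartheta_i$ list the provider's $d-1$ bits, followed by a $1$. The last feature coordinate is the tier's quality at $\sigma=0$. In block $k$, tier $2$ also has $\varepsilon$ in coordinate $k$. All other coordinates are zero, and the norm bounds hold.

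**Costs.** For $(e-1)m\le\bar a<em$, let $\mathcal G(m,\bar a)$ be the measure on $[0,\bar a]$ with density $m/(em-a)^2$. Its mass is $m/(em-\bar a)-1/e$. Every Lipschitz function $f$ satisfies
$$\int\Big[\big((e-1)m-a\big)_++(em-a)f'(a)+f(a)\Big]d\mathcal G(m,\bar a)=\frac{m-f(0)}e+\frac{m\,f(\bar a)}{em-\bar a}.\tag{15}$$
Indeed, the first term integrates to $m/e$. The other two, multiplied by the density, form the derivative of $mf(a)/(em-a)$.

Write $\chi(a,b)=(a,b,\hat c,\dots,\hat c)$, $M_0=1$ and $M_1=\beta\varepsilon/\delta$. Define a measure on types $(\sigma,c)$ with four parts.

1. $\sigma=0$ and $c=\chi(0,b)$, where $b$ has measure $\mathcal G(\delta,b_0)$ plus an atom of mass $1/e$ at zero. This part has mass $M_0$.
2. $\sigma=1$ and $c=\chi(0,b)$, where $b$ is uniform on $[b_0,b_0+\varepsilon]$. This part has mass $M_1$.
3. For each $\sigma\in\{0,1\}$, $c=\chi(a,\hat c)$, where $a$ has measure $eM_\sigma\,\mathcal G(\frac14,\frac12)$.
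4. $\sigma=0$ and $c=\hat c\mathbf 1$, with mass $1$.

The total mass is $Z=(1+M_1)\,e/(e-2)+1<5$. Draw a type from the normalized measure independently for each provider and block, and keep it fixed during the block.

**Budget.** Let $\bar c(\tau)$ be the expected cost of the tier maximizing $\mu_\ell-\tau c_\ell$ over $0\le\ell\le L$. Put $\tau^*=1/(e-1)$ and $B=n\bar c(\tau^*)$. Since $\int a\,d\mathcal G(m,(e-1)m)=(e-2)m$, part 3 gives $\bar c(\tau^*)\ge e(e-2)/20>1/11$. Thus $\lceil n/\kappa\rceil\hat c\le2n/25<B$, and (2) holds.

**Step 1: the benchmark.** We show that in each round,
$$(e-1)\,\mathbb E[\mathrm{OPT}_t]\ge B+n\,\mathbb E[g(\mu,c)]-O(1).\tag{16}$$
Let $\Phi(\tau)=\tau B+\sum_i\max_\ell(\mu_{i,\ell}-\tau c_{i,\ell})$. Then $(e-1)\Phi(\tau^*)=B+\sum_ig(\mu_i,c_i)$. By duality, $\mathrm{LP}(B)=\min_{\tau\ge0}\Phi(\tau)$. A basic optimal solution is fractional for at most one provider, so $\mathrm{OPT}_t\ge\min\Phi-1$.

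The minimum is attained in $[0,11]$, because $\Phi(0)\le n$ and $B>n/11$. Hence
$$\Phi(\tau^*)-\min\Phi\le\int_0^{\tau^*}(\Phi')_+\,d\tau+\int_{\tau^*}^{11}(-\Phi')_+\,d\tau.$$
Since $\Phi'$ is nondecreasing, these integrals are at most constant multiples of their restrictions to $[\frac12,\tau^*]$ and $[\tau^*,1]$.

For $\tau\in[\frac12,1]$, no tier of cost $\hat c$ is a maximizer. So $B-\Phi'(\tau)$ is a sum of $n$ independent variables in $[0,1]$, and $\mathbb E\Phi'(\tau)=n(\bar c(\tau^*)-\bar c(\tau))$. The cost chosen by each type is nonincreasing in $\tau$. Types in part 3 switch at $a=1/(4\tau)\in[\frac14,\frac12]$, where their density is bounded below. Therefore $\mathbb E\Phi'(\tau)$ has the sign of $\tau-\tau^*$ and magnitude $\Omega(n|\tau-\tau^*|)$.

By Hoeffding's inequality, each integrand has expectation at most $\sqrt n\exp(-\Omega(n(\tau-\tau^*)^2))$. This integrates to $O(1)$, proving (16).

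**Step 2: utility separates across rounds.** Fix a provider and its bits. Average over the other providers' types, with those providers bidding truthfully. For an arbitrary cost sequence $\mathbf c=(c_1,\dots,c_T)$, reported truthfully, let $U(\mathbf c)$ be the provider's expected utility and $X_t(\mathbf c)\in\mathcal X$ its expected allocation in round $t$. Truthfulness gives
$$U(\mathbf c')\ge U(\mathbf c)-\sum_t\langle X_t(\mathbf c),c'_t-c_t\rangle.$$
So $U$ is convex and Lipschitz, and its change along a segment is the line integral of $-X$.

The allocation $X_t$ depends only on $c_1,\dots,c_t$. Thus the effect on $U$ of changing $c_t$ does not depend on later costs. Nor does it depend on earlier costs, because the effect of changing those does not depend on $c_t$. It follows that
$$U(\mathbf c)=U(\hat c\mathbf 1,\dots,\hat c\mathbf 1)+\sum_tu_t(c_t),\qquad u_t(\hat c\mathbf 1)=0.$$
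Moreover, $-X_t(\mathbf c)$ is a subgradient of $u_t$ at $c_t$, whatever the earlier costs are. In particular, $u_t$ is convex, nonincreasing and nonnegative.

The constant term is nonnegative by individual rationality. The provider's expected total payment is therefore at least $\sum_t(u_t(c_t)+\langle c_t,X_t\rangle)$. Define
$$D_t=g(\mu_t,c_t)-\langle e\mu_t-c_t,X_t\rangle+u_t(c_t).$$
Combining (16) with the expected budget constraint, and restoring the provider index,
$$e\,\mathbb E[R(T)]\ge\sum_{i,t}\mathbb E[D_{t,i}]-O(T).\tag{17}$$

**Step 3: information.** Fix a provider, a block of length $H$, and that provider's types in all other blocks. Let $N$ be the expected number of purchases from it during the block when its type is that of part 4.

Fix a round $t$ of the block. For each value $\sigma$ of the block's bit, use the corresponding function $u_t$ to define
$$f_\sigma(a)=u_t(\chi(a,\hat c))\ge0,\qquad h_\sigma(b)=u_t(\chi(0,b))-f_\sigma(0)\ge0.$$
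By Step 2, for almost every $b$, the report $\chi(0,b)$ wins tier $2$ in round $t$ with probability $y_\sigma(b):=-h'_\sigma(b)$, regardless of earlier reports. We may therefore compute this probability when all earlier reports in the block are $\hat c\mathbf 1$.

Under those reports, the two values of $\sigma$ differ only in the law of the provider's tier-2 rewards in this block. Each such reward has KL divergence at most $\varepsilon^2/(\frac14\cdot\frac34)\le6\varepsilon^2$. Let $P_\sigma$ be the law of the history through the allocation in round $t$. By the chain rule, $\mathrm{KL}(P_0\|P_1)\le6\varepsilon^2N$. Comparing with the Hellinger distance gives $(\sqrt{y_1}-\sqrt{y_0})^2\le\mathrm{KL}(P_0\|P_1)$. Hence, for almost every $b$,
$$y_1(b)\le2y_0(b)+12\varepsilon^2N.\tag{18}$$

**Step 4: integrating the defect.** We integrate $D_t$ against the unnormalized measure on types. Tiers of cost $\hat c$ have $e\mu_\ell-c_\ell<0$, so their terms can be dropped in a lower bound.

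In part 3, $X_{t,1}=-f'_\sigma(a)$ almost everywhere. By (15) with $m=\frac14$, this part contributes at least
$$\sum_\sigma M_\sigma\big(\tfrac14-f_\sigma(0)\big).\tag{19}$$

In parts 1 and 2, put $m=\delta+\varepsilon\sigma$. Then $g\ge(e-1)(\frac14+m)-b$ and $\langle e\mu-c,X_t\rangle\le\frac e4+(em-b)X_{t,2}$. So
$$D_t\ge f_\sigma(0)-\tfrac14+Q,\qquad Q=(e-1)m-b-(em-b)X_{t,2}+h_\sigma(b).$$
The terms $f_\sigma(0)-\frac14$ cancel (19) exactly. It remains to integrate $Q$.

In part 1, (15) shows that the continuous portion contributes $(\delta-h_0(0))/e+h_0(b_0)$. The atom contributes at least $(h_0(0)-\delta)/e$. Their sum is at least $h_0(b_0)$.

In part 2, $(e-1)m-b\ge(e-2)\varepsilon$ and $em-b\le4\delta$. So $Q\ge(e-2)\varepsilon-4\delta y_1(b)$ almost everywhere. Also, $\int_{b_0}^{b_0+\varepsilon}y_0(b)\,db\le h_0(b_0)$. By (18), this part contributes at least
$$\beta(e-2)\frac{\varepsilon^2}\delta-8\beta\,h_0(b_0)-48\beta\varepsilon^3N.$$

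Since $8\beta\le1$ and $H\varepsilon^3\le3\kappa$, parts 1–3 contribute at least
$$H\beta(e-2)\frac{\varepsilon^2}\delta-144\beta\kappa N$$
over the block. Part 4 contributes at least $(\hat c-e)N\ge\kappa N/50\ge144\beta\kappa N$. The terms in $N$ thus have a nonnegative sum.

Divide by $Z<5$, average over the types in the other blocks, and sum over blocks and providers. Then (17) gives
$$\mathbb E[R(T)]\ge\frac{\beta(e-2)}{5e}\cdot\frac{nT\varepsilon^2}\delta-O(T).$$
Since $\varepsilon^2/\delta=\min\{\varepsilon,\varepsilon^2/\Delta\}$, some instance satisfies the claimed bound.

Finally, (16) gives $\mathbb E[\mathrm{OPT}_t]=\Omega(n)$ for large $n$. Raising $\gamma$ by a constant therefore adds $\Omega(nT)$ to the expected regret. $\square$
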